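# A NEARLY OPTIMAL PROXIMAL ALGORITHM UNDER HIDDEN STRONG MONOTONICITY AND THE NONCONVEX SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

*The nonconvex proximal split feasibility problem calls for critical points that need not be minimizers. Let $g$ be $r$-weakly convex on a real Hilbert space, and let its subdifferential be $\mu$-strongly monotone relative to an unknown nonexpansive map. The basic example is a strongly convex–strongly concave function with an unknown orthogonal splitting. With $\kappa=r/\mu\ge1$, we give a randomized inertial algorithm that finds the critical point to relative accuracy $\varepsilon$, in mean square, with $O(\kappa\log(2\kappa)\log(2\kappa/\varepsilon))$ proximal evaluations. Every linear-span method needs $(\kappa-1)\log(1/\varepsilon)$ evaluations, and alternating descent and ascent with fixed steps needs order $\kappa^2$. For functions whose Hessians lie between two operators joined by a uniformly nondegenerate segment, we obtain a gradient method of order $\kappa^{3/2}\log(2\kappa)$. Under the first hypothesis, we also obtain a regularized algorithm for the consistent nonconvex split feasibility and fixed point problem. It does not use the operator norm and converges strongly with probability one.*

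**Keywords:** Proximal split feasibility problem, saddle point, acceleration, strong convergence.

**MSC2020:** 47J25, 65J15, 90C26, 90C60

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem of Censor and Elfving [6] asks for a point of one convex set whose image under $A$ lies in another. Moudafi and Thakur [12] replaced the two sets by the minimizers of functions $f$ and $g$. For nonconvex $g$ they posed the problem

$$\text{find }\xi\in\arg\min f\ \text{ such that }\ 0\in\partial_Pg(A\xi),\tag{1.1}$$

where $\partial_P$ is the proximal subdifferential. Their method, and the later methods of Shehu and Ogbuisi [18] and of Kumar, Thakur, Turcanu and Sharma [9], rest on the step

$$\xi\mapsto\operatorname{prox}_{\lambda tf}\big(\xi-tA^*(I-\operatorname{prox}_{\lambda g})A\xi\big).\tag{1.2}$$

As in López et al. [10], the stepsize $t$ is chosen without $\|A\|$. The scheme of [9] adds inertia for speed, a regularizing term for strong convergence, and a fixed point constraint.

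The step (1.2) descends the Moreau envelope of $g$, so it is repelled by critical points with negative curvature. Example 6.1 shows that the nonconvex result [9, Theorem 5.1] fails as stated. Problem (1.1) therefore raises a basic question: *how fast can proximal steps find a critical point when the directions of convexity and concavity are unknown?*

Let $\kappa$ denote the condition number. Order $\kappa\log(1/\varepsilon)$ is classical in two cases: for indefinite quadratics, by MINRES [14], and for smooth strongly convex–strongly concave functions with a known splitting, by the extragradient method [21]. The stepsize schedules of Shugart and Altschuler [19] also attain it in these two cases. The cohypomonotone theory of [2] requires the product of the cohypomonotonicity and Lipschitz constants to be below one. Applied to $\nabla g$, this excludes negative curvature.

For nonlinear problems without a known splitting, one can descend $\|\nabla g\|^2$, as in Hamiltonian gradient descent [1]. The closest work to ours is that of Su, Zhang and Zhao [20]. Under uniform nondegeneracy, they prove global, dimension-free linear convergence of

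$$y_n=x_n-\tau_+\nabla g(x_n),\qquad x_{n+1}=y_n+\tau_-\nabla g(y_n).\tag{1.3}$$

This iteration needs order $\kappa^2$ steps even on quadratics. Indeed, it multiplies the eigencomponents by a polynomial $\pi$ of degree two with $\pi(0)=1$, and $|\pi(\pm L)|\le1$ forces $\frac12(\pi(\mu)+\pi(-\mu))\ge1-2\mu^2/L^2$. Standard acceleration does not apply, because $\|\nabla g\|^2$ is nonconvex and a Polyak–Łojasiewicz inequality alone admits no acceleration [24].

We show that not knowing the splitting costs only a logarithmic factor. Our hypothesis is that some nonexpansive map $U$ with $U(0)=0$ satisfies

$$\langle v-v',U(y-y')\rangle\ge\mu\|y-y'\|^2\qquad\text{whenever }v\in\partial g(y),\ v'\in\partial g(y').\tag{1.4}$$

Such inequalities are known as strong $\phi$-accretivity [4] and, for linear problems, as T-coercivity [3]. We speak of *hidden strong monotonicity*, because our algorithms have no access to $U$. We prove the following.

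1. For $r$-weakly convex $g$ satisfying (1.4), a randomized proximal algorithm converges in mean square with factor $1-c/(\kappa\log2\kappa)$ per step, where $\kappa=r/\mu\ge1$ and $c$ is an absolute constant (Theorem 3.1). If $\nabla g$ is $r$-Lipschitz, gradients can replace proximal evaluations (Theorem 4.1).
2. Among linear-span methods, this rate is optimal up to the factor $\log2\kappa$ (Theorem 6.1).
3. Order $\kappa^{3/2}\log2\kappa$ holds when the Hessians lie between two operators joined by a uniformly nondegenerate segment (Theorem 4.2). This covers every uniformly nondegenerate sum of a quadratic and a separable $C^2$ function on $\mathbb R^N$.
4. Under the hypotheses of the first result, a regularized inertial algorithm solves the consistent problem (1.1) with a fixed point constraint, without using $\|A\|$ (Theorem 5.1).

We know of no earlier first-order bound below order $\kappa^2$ for the classes in items 1 and 3. Our hypotheses are global, the algorithms use $r$ and $\mu$, and the constants are not optimized. We do not settle whether the logarithm is necessary, or whether every bi-Lipschitz gradient admits acceleration.

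Several ingredients have precedents. Our merit function is a difference of envelopes, in the spirit of the D-gap function [15]. Exponentially distributed steps are used in [7, 25], and sums of momenta with different damping in [11]. The new step is to pair these momenta with moving averages of the residual on the same dyadic time scales. A telescoping term in the Lyapunov function then exploits (1.4), although $U$ never enters the iteration.

## 2. Preliminaries

Let $H$ be a real Hilbert space. A proper lower semicontinuous function $h:H\to\mathbb R\cup\{+\infty\}$ is *$\rho$-weakly convex* if $h+\frac\rho2\|\cdot\|^2$ is convex. Its proximal subdifferential is then $\partial h=\partial(h+\frac\rho2\|\cdot\|^2)-\rho I$, which has closed graph. The Moreau envelope is

$$h_t(x)=\min_y\Big\{h(y)+\frac1{2t}\|y-x\|^2\Big\},$$

and $\operatorname{prox}_{th}x$ denotes the minimizer.

**Lemma 2.1.** *Let $h$ be $\rho$-weakly convex, $t>0$ and $t\rho\le\frac12$. Then $y=\operatorname{prox}_{th}x$ is the unique point with $(x-y)/t\in\partial h(y)$. Moreover, $\nabla h_t(x)=(x-y)/t$, and $\nabla h_t$ is $1/t$-Lipschitz.*

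*Proof.* The function $\frac12\|\cdot\|^2-th_t$ is the conjugate of the strongly convex function $th+\frac12\|\cdot\|^2$. This gives the first two assertions. If $x=y+tv$ and $x'=y'+tv'$ with $v\in\partial h(y)$ and $v'\in\partial h(y')$, then

$$\|x-x'\|^2\ge(1-2t\rho)\|y-y'\|^2+t^2\|v-v'\|^2,$$

which gives the third. $\square$

**Lemma 2.2** (cf. [25]). *Let $s$ be exponentially distributed with mean one, and let $\varphi:\mathbb R\to\mathbb R$ have a Lipschitz derivative. Then $\mathbb E\varphi(s)-\varphi(0)=\mathbb E\varphi'(s)$.*

*Proof.* Integrate $\int_0^\infty\varphi'(s)e^{-s}\,ds$ by parts. $\square$

A map $T:H\to H$ is *$k$-strictly pseudocontractive*, $0\le k<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in H).$$

Its fixed point set is $F(T)$.

**Lemma 2.3** ([5, 26]). *If $T$ is $k$-strictly pseudocontractive, then $S=kI+(1-k)T$ is nonexpansive and $F(S)=F(T)$. For any nonexpansive $S$, the set $F(S)$ is closed and convex, and $x_n\rightharpoonup x$, $x_n-Sx_n\to0$ imply $Sx=x$.*

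**Lemma 2.4** ([22]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+c_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $a_n\to0$.*

## 3. Main Results

We impose two conditions on $g:H\to\mathbb R\cup\{+\infty\}$, with $0<\mu\le r$.

- **(C1)** $g$ is $r$-weakly convex.
- **(C2)** Inequality (1.4) holds for some nonexpansive $U:H\to H$ with $U(0)=0$.

By the Cauchy–Schwarz inequality, (C2) implies

$$\|v-v'\|\ge\mu\|y-y'\|\qquad(v\in\partial g(y),\ v'\in\partial g(y')).\tag{3.1}$$

The parameters are

$$\kappa=\frac r\mu,\quad\lambda=\frac1{4r},\quad m=\lceil\log_2(16\kappa)\rceil,\quad\beta_j=2^{-j},\quad b=\frac1{400m},\quad\omega=\frac{b\beta_m}{48}.$$

Thus $4\beta_m\le\lambda\mu\le\frac14$ and $1/\omega=O(\kappa\log2\kappa)$.

**Algorithm 3.1.** *Choose $x_0\in H$ and set $p_0^j=z_0^j=0$ for $1\le j\le m$. At step $n$, draw an independent exponential variable $s_n$ of mean one and put*

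$$p_n=b\sum_{j=1}^mp_n^j,\qquad z_n=b\sum_{j=1}^mz_n^j,\qquad w_n=x_n-s_np_n.\tag{3.2}$$

*Evaluate*

$$u_n=\tfrac12\big(w_n-\operatorname{prox}_{2\lambda g}(w_n+2z_n)\big),\qquad e_n=w_n-\operatorname{prox}_{\lambda g}(w_n+z_n)-u_n,\tag{3.3}$$

*and update*

$$\begin{cases}x_{n+1}=w_n-\frac1{24}e_n,\\ p_{n+1}^j=(1-\beta_j)p_n^j+e_n,\\ z_{n+1}^j=(1-\beta_j)z_n^j+\beta_ju_n,\qquad1\le j\le m.\end{cases}\tag{3.4}$$

*The output after $n$ steps is $y_n=\operatorname{prox}_{\lambda g}(x_n+z_n)$.*

**Remark 3.1.** Each step uses two proximal evaluations and $O(m)$ vector operations. Since $2\lambda r=\frac12$, both proximal subproblems are strongly convex.

**Theorem 3.1.** *Let (C1) and (C2) hold. Then $g$ has exactly one critical point $y^*$, and Algorithm 3.1 satisfies*

$$\mu^2\,\mathbb E\|y_n-y^*\|^2\le\mathbb E\operatorname{dist}(0,\partial g(y_n))^2\le20r^2(1-\omega)^n\|x_0-y^*\|^2.\tag{3.5}$$

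*In particular, for $0<\varepsilon<1$, one has $\mathbb E\|y_n-y^*\|^2\le\varepsilon^2\|x_0-y^*\|^2$ after $O(\kappa\log(2\kappa)\log(2\kappa/\varepsilon))$ proximal evaluations. Also, $\sum_n\|y_n-y^*\|<\infty$ almost surely.*

We state the central estimate in a form that also serves Section 4.

**Lemma 3.1.** *Let $G:H\times H\to\mathbb R$ have a $6$-Lipschitz gradient, and write*

$$e=\nabla_xG,\qquad d=-\nabla_zG,\qquad u=e+d.$$

*Suppose that, for some nonexpansive $U$ with $U(0)=0$ and at every point $(x,z)$,*

$$0\le G\le2\|u\|^2,\qquad\langle e,U(d)\rangle\ge4\beta_m\|d\|^2.\tag{3.6}$$

*Run (3.2) and (3.4) from $p_0^j=z_0^j=0$ with $u_n=u(w_n,z_n)$. Let $e_n$ be a random vector which, conditionally on the past and on $s_n$, has mean $e(w_n,z_n)$ and second moment at most $4\|e(w_n,z_n)\|^2$. Then*

$$\mathbb E\big[G(x_n,z_n)+\|z_n\|^2\big]\le(1-\omega)^nG(x_0,0).$$

*Proof.* Condition on the state at step $n$. Omit the index $n$, and mark the next state by $+$. Let $e,d,u$ be evaluated at $(w,z)$, and write $\hat e=e_n$. The symbol $\mathbb E'$ denotes expectation with $s$ also fixed. All sums run over $1\le j\le m$.

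Put $z^{m+1}=0$ at all times, and define

$$c^j=U(z^j)-U(z^{j+1}),\qquad C=\sum\langle p^j,c^j\rangle,\qquad N=\sum\big(\|p^j\|^2+\|z^j\|^2\big),$$

$$W=G(x,z)+\frac b2N,\qquad V=W-\frac b{16}C.$$

Since $|C|\le\sum\|p^j\|(\|z^j\|+\|z^{j+1}\|)\le N$ and $\|z\|^2\le b^2mN=bN/400$, we have

$$G(x,z)+\|z\|^2\le V\le G(x,z)+\tfrac9{16}bN.\tag{3.7}$$

Initially $V=G(x_0,0)$, so it suffices to prove $\mathbb EV_+\le(1-\omega)V$. Set $q^j=u-z^j$, so that $q^{m+1}=u$, and

$$P=\sum\beta_j\|p^j\|^2,\qquad Q=\sum\beta_j\|q^j\|^2.$$

*Step 1: the energy $W$.* Lemma 2.2, applied to $s\mapsto G(x-sp,z)$, gives

$$\mathbb EG(w,z)-G(x,z)=-\mathbb E\langle e,p\rangle.\tag{3.8}$$

We have $z_+-z=b\sum\beta_jq^j$. Since $\sum\beta_j\le1$, it follows that $\|z_+-z\|^2\le b^2Q$ and $\langle e,z_+-z\rangle\le2b\|e\|^2+bQ/8$. Also,

$$\mathbb E'\Big[-\frac1{24}\langle e,\hat e\rangle+\frac3{24^2}\|\hat e\|^2\Big]\le-\frac1{48}\|e\|^2.$$

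As $\nabla_zG=e-u$, the descent lemma yields

$$\mathbb E'G(x_+,z_+)\le G(w,z)-\Big(\frac1{48}-2b\Big)\|e\|^2-b\sum\beta_j\langle u,q^j\rangle+\Big(\frac b8+3b^2\Big)Q.\tag{3.9}$$

Using $\beta_j\le\frac12$, we get

$$\tfrac12\|z_+^j\|^2-\tfrac12\|z^j\|^2=\beta_j\langle z^j,q^j\rangle+\tfrac12\beta_j^2\|q^j\|^2\le\beta_j\langle u,q^j\rangle-\tfrac34\beta_j\|q^j\|^2$$

and

$$\tfrac12\|p_+^j\|^2-\tfrac12\|p^j\|^2=\langle p^j,\hat e-\beta_jp^j\rangle+\tfrac12\|\hat e-\beta_jp^j\|^2\le\langle p^j,\hat e\rangle-\tfrac12\beta_j\|p^j\|^2+\|\hat e\|^2.$$

Multiply these inequalities by $b$, sum over $j$, take expectations, and add (3.8) and (3.9). The inner products cancel. Since $3b\le\frac18$,

$$\mathbb EW_+-W\le-\mathbb E\Big[\Big(\frac1{48}-2b-4bm\Big)\|e\|^2+\frac b2(P+Q)\Big].\tag{3.10}$$

*Step 2: the term $C$.* The sum $\sum c_+^j$ telescopes to $U(z_+^1)$. Hence

$$C_+-C=\langle\hat e,U(z_+^1)\rangle+\sum\langle p^j,(1-\beta_j)c_+^j-c^j\rangle.\tag{3.11}$$

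From (3.6), $u-d=e$ and $\|d\|^2\ge\frac12\|u\|^2-\|e\|^2$, we obtain

$$\langle e,U(u)\rangle\ge4\beta_m\|d\|^2-\|e\|^2\ge2\beta_m\|u\|^2-2\|e\|^2.$$

The vector $z_+^1=u-\frac12q^1$ does not depend on $\hat e$, and $\frac12\|e\|\|q^1\|\le\|e\|^2+Q/8$. Therefore

$$\mathbb E'\langle\hat e,U(z_+^1)\rangle\ge2\beta_m\|u\|^2-3\|e\|^2-\tfrac18Q.$$

Nonexpansiveness of $U$ also gives

$$\|c^j\|\le\|q^j\|+\|q^{j+1}\|,\qquad\|c_+^j-c^j\|\le\beta_j\big(\|q^j\|+\|q^{j+1}\|\big).$$

Since $\beta_j=2\beta_{j+1}$, the absolute value of the sum in (3.11) is at most

$$\sum2\beta_j\|p^j\|\big(\|q^j\|+\|q^{j+1}\|\big)\le2P+3Q+\beta_m\|u\|^2.$$

Consequently,

$$\mathbb EC_+-C\ge\mathbb E\big[\beta_m\|u\|^2-3\|e\|^2-4(P+Q)\big].$$

We combine this with (3.10). Because $b\le bm=\frac1{400}$,

$$\mathbb EV_+-V\le-\mathbb E\Big[\frac{\|e\|^2}{200}+\frac b4(P+Q)+\frac{b\beta_m}{16}\|u\|^2\Big].\tag{3.12}$$

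*Step 3: comparison with $V$.* By (3.8), (3.6) and Young's inequality,

$$G(x,z)\le\mathbb E\Big[2\|u\|^2+\frac{bm}2\|e\|^2\Big]+\frac b2\sum\|p^j\|^2.$$

Insert this in (3.7), and use $\|z^j\|^2\le2\|u\|^2+2\|q^j\|^2$ and $\beta_j\ge\beta_m$. The result is

$$V\le\mathbb E\Big[3\|u\|^2+\|e\|^2+\frac{2b}{\beta_m}(P+Q)\Big].$$

Since $\omega=b\beta_m/48$, a termwise comparison shows that the right side of (3.12) is at most $-\omega V$. $\square$

*Proof of Theorem 3.1.* Let $h=\lambda g$, which is $\frac14$-weakly convex, and define

$$G(x,z)=h_1(x+z)-h_2(x+2z)+\tfrac12\|z\|^2.$$

By Lemma 2.1, $\nabla G$ is Lipschitz with constant at most $2+\frac52+1\le6$. Put

$$y'=\operatorname{prox}_h(x+z),\qquad v'=x+z-y'\in\partial h(y'),$$

$$y''=\operatorname{prox}_{2h}(x+2z),\qquad v''=\tfrac12(x+2z-y'')\in\partial h(y'').$$

Differentiation gives

$$e=v'-v'',\qquad d=y'-y'',\qquad u=\tfrac12(x-y'').$$

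Thus (3.3) evaluates $u$ and $e$ exactly. By (C2), $\langle e,U(d)\rangle\ge\lambda\mu\|d\|^2\ge4\beta_m\|d\|^2$.

Completing the squares shows that

$$G(x,z)=\min_y\big\{h(y)-\langle z,y\rangle+\tfrac12\|y-x\|^2\big\}-\min_y\big\{h(y)-\langle z,y\rangle+\tfrac14\|y-x\|^2\big\},$$

with minimizers $y'$ and $y''$. Testing each problem with the minimizer of the other gives

$$\tfrac14\|x-y'\|^2\le G(x,z)\le\tfrac14\|x-y''\|^2=\|u\|^2.\tag{3.13}$$

Hence Lemma 3.1 applies.

The vector $v_n=(x_n-y_n+z_n)/\lambda$ belongs to $\partial g(y_n)$. By (3.13),

$$\lambda^2\|v_n\|^2\le\big(2G(x_n,z_n)^{1/2}+\|z_n\|\big)^2\le5\big(G(x_n,z_n)+\|z_n\|^2\big).$$

Therefore $\mathbb E\|v_n\|^2\le80r^2(1-\omega)^nG(x_0,0)$, and $v_n\to0$ almost surely. On any such sample, (3.1) shows that $\{y_n\}$ is Cauchy. Its limit $y^*$ is critical because $\partial g$ has closed graph, and uniqueness follows from (3.1).

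Finally, $\nabla h_2(y^*)=0$. Lemma 2.1 and (3.13) give

$$G(x_0,0)\le\|\nabla h_2(x_0)\|^2\le\tfrac14\|x_0-y^*\|^2.$$

Together with (3.1), this proves (3.5). It follows that $\sum\mathbb E\|y_n-y^*\|<\infty$, which gives the last assertion. $\square$

**Corollary 3.1.** *Let $H=H_+\oplus H_-$ be an orthogonal splitting, with projections $P_\pm$. Let $\varphi$ have an $r$-Lipschitz gradient, be $\mu$-strongly convex along $H_+$, and be $\mu$-strongly concave along $H_-$. Let $\chi$ be proper, lower semicontinuous and convex on $H_+$. Then Theorem 3.1 applies to $g=\varphi+\chi\circ P_+$, without knowledge of the splitting.*

*Proof.* Take $U=P_+-P_-$. The saddle operator $U\nabla\varphi$ is $\mu$-strongly monotone [17], and $U\partial(\chi\circ P_+)=\partial(\chi\circ P_+)$ is monotone. $\square$

**Remark 3.2.** Let $M$ be bounded and self-adjoint, with no spectrum in $(-\sigma,\sigma)$, and let $\nabla\varphi$ be $(\sigma-\mu)$-Lipschitz. Then $g(y)=\frac12\langle My,y\rangle+\varphi(y)$ satisfies (C2) with $U=\operatorname{sign}M$. In particular, all nondegenerate quadratics are covered.

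## 4. Smooth nonconvex functions

Let $\nabla g$ be $r$-Lipschitz, and keep the parameters of Section 3. We replace the proximal evaluations by a randomly truncated fixed point iteration, following the debiasing idea of [16].

**Algorithm 4.1.** *Use (3.2) and (3.4), and replace (3.3) as follows. Draw an independent integer $K\ge1$ with $\mathbb P(K\ge i)=2^{1-i}$. Compute*

$$v^0=\lambda\nabla g(w_n),\qquad v^i=\lambda\nabla g(w_n+z_n-v^{i-1})\quad(1\le i\le K),$$

$$u_n=v^0-z_n,\qquad e_n=\sum_{i=1}^K2^{i-1}(v^{i-1}-v^i).$$

On average, each step uses three gradients.

**Theorem 4.1.** *If $\nabla g$ is $r$-Lipschitz and (C2) holds, then Algorithm 4.1 satisfies*

$$\mathbb E\|\nabla g(x_n)\|^2\le6(1-\omega)^n\|\nabla g(x_0)\|^2.$$

*Proof.* Let $h=\lambda g$ and $G(x,z)=h(x)-h_1(x+z)+\frac12\|z\|^2$. The gradient of $G$ is Lipschitz with constant at most $\frac14+2+1$. With $y=\operatorname{prox}_h(x+z)$, we have

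$$e=\nabla h(x)-\nabla h(y),\qquad d=x-y,\qquad u=\nabla h(x)-z,$$

$$G=h(x)-h(y)-\langle\nabla h(y),d\rangle+\tfrac12\|d\|^2.$$

Since $\nabla h$ is $\frac14$-Lipschitz, $\frac38\|d\|^2\le G\le\frac58\|d\|^2$ and $\frac34\|d\|\le\|u\|\le\frac54\|d\|$. Hence

$$\tfrac6{25}\|u\|^2\le G\le\tfrac{10}9\|u\|^2.\tag{4.1}$$

Together with (C2), this gives (3.6).

Now evaluate $y$ and $e$ at $(w_n,z_n)$. The vector $v^*=\nabla h(y)$ is the fixed point of the $\frac14$-contraction defining $\{v^i\}$, and $v^0-v^*=e$. So $\|v^{i-1}-v^i\|\le\frac54\,4^{1-i}\|e\|$. The conditional mean of $e_n$ is therefore $\sum_{i\ge1}(v^{i-1}-v^i)=e$. By Minkowski's inequality, its conditional $L^2$ norm is at most

$$\tfrac54\sum_{i\ge1}(\sqrt2/4)^{i-1}\|e\|\le2\|e\|.$$

Thus Lemma 3.1 applies. By (4.1),

$$\|\nabla h(x)\|^2=\|u+z\|^2\le\tfrac{31}6\big(G(x,z)+\|z\|^2\big),\qquad G(x_0,0)\le\tfrac{10}9\|\nabla h(x_0)\|^2.$$

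The result follows because $\frac{31}6\cdot\frac{10}9<6$. $\square$

Since the algorithms never use $U$, an existence proof for $U$ is enough to obtain a rate. The next lemma provides one. Its change of basis is the one used by Fuchs and Caves [8] for quantum fidelity.

**Lemma 4.1.** *Let $\mathcal Q$ be a quadratic form on $H\times H$ with $\mathcal Q(d,v)\le\|d\|\|v\|$ for all $d,v$. Then there is a linear $U$ with $\|U\|\le1$ such that $\mathcal Q(d,v)\le\langle v,Ud\rangle$ for all $d,v$.*

*Proof.* The unit ball of operators is compact in the weak operator topology, so it suffices to treat finitely many pairs $(d_i,v_i)$, $1\le i\le k$. We must show that the compact convex set

$$\big\{\big(\langle v_i,Ud_i\rangle-\mathcal Q(d_i,v_i)\big)_{i\le k}:\|U\|\le1\big\}$$

meets the nonnegative orthant. By separation, and after absorbing nonnegative weights into the pairs, it is enough to prove

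$$\max_{\|U\|\le1}\sum_i\langle v_i,Ud_i\rangle\ge\sum_i\mathcal Q(d_i,v_i).\tag{4.2}$$

Let $X$ and $Y$ be the Gram matrices of $\{d_i\}$ and $\{v_i\}$. For $\delta>0$, put $X_\delta=X+\delta I$ and

$$Z=X_\delta^{-1/2}\big(X_\delta^{1/2}YX_\delta^{1/2}\big)^{1/2}X_\delta^{-1/2},\qquad\text{so that}\qquad Y=ZX_\delta Z.$$

Both sides of (4.2) are unchanged when the pairs are recombined by an orthogonal $k\times k$ matrix. We may therefore assume that $Z=\operatorname{diag}(\zeta_i)$ with $\zeta_i\ge0$.

Since $Y\succeq ZXZ$, the assignment $v_i\mapsto\zeta_id_i$ extends to a linear operator of norm at most one. Let $U$ be its adjoint. As $\|v_i\|=\zeta_i(\|d_i\|^2+\delta)^{1/2}$,

$$\langle v_i,Ud_i\rangle=\zeta_i\|d_i\|^2\ge\|v_i\|\big(\|d_i\|-\sqrt\delta\big)\ge\mathcal Q(d_i,v_i)-\sqrt\delta\,\|v_i\|.$$

Summing proves (4.2) up to an error of at most $(\delta k\operatorname{tr}Y)^{1/2}$. Let $\delta\to0$. $\square$

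**Theorem 4.2.** *Let $M_0\preceq M_1$ be self-adjoint operators of norm at most $r$. Suppose that $M_t=(1-t)M_0+tM_1$ has no spectrum in $(-\mu,\mu)$ for $0\le t\le1$. Let $g$ be of class $C^2$ with $M_0\preceq\nabla^2g\preceq M_1$, and let $\kappa=r/\mu$.*

*Then (C2) holds with $\mu$ replaced by $\mu/(4\sqrt\kappa)$. With this modulus and $0<\varepsilon<1$, Algorithm 4.1 achieves $\mathbb E\|\nabla g(x_n)\|^2\le\varepsilon^2\|\nabla g(x_0)\|^2$ after an expected number*

$$O\big(\kappa^{3/2}\log(2\kappa)\log(2/\varepsilon)\big)$$

*of gradient evaluations.*

*Proof.* Put $B_t=M_t+(t-\frac12)\mu I$ and $\Delta=B_1-B_0$. Then $\|B_t^{-1}\|\le2/\mu$ and $\mu I\preceq\Delta\preceq3rI$. The operator

$$\Delta_*=B_0^{-1}-B_1^{-1}=\int_0^1B_t^{-1}\Delta B_t^{-1}\,dt$$

is positive, has norm at most $4/\mu$, and has inverse $B_1\Delta^{-1}B_0$. Define

$$\mathcal Q(d,v)=\langle B_1d-v,\Delta^{-1}(v-B_0d)\rangle=\langle d-B_1^{-1}v,\Delta_*^{-1}(B_0^{-1}v-d)\rangle.$$

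For a positive operator $E$, one has $\langle a,Ea'\rangle\le\frac14\langle a+a',E(a+a')\rangle$. Applying this to the two expressions for $\mathcal Q$ gives

$$\mathcal Q(d,v)\le\min\big\{r\|d\|^2,\ \|v\|^2/\mu\big\}\le\sqrt\kappa\,\|d\|\|v\|.$$

By Lemma 4.1, there is a linear $U$ with $\|U\|\le1$ and $\mathcal Q(d,v)\le\sqrt\kappa\,\langle v,Ud\rangle$.

Now let $d=y-y'$ and $v=\nabla g(y)-\nabla g(y')$. Then $v=Md$, where $M$ is an average of Hessians. Both $E_0=M-B_0$ and $E_1=B_1-M$ are at least $\frac\mu2I$. Hence

$$\mathcal Q(d,v)=\langle d,E_1(E_0+E_1)^{-1}E_0d\rangle=\langle d,(E_0^{-1}+E_1^{-1})^{-1}d\rangle\ge\frac\mu4\|d\|^2.$$

This proves (C2) with modulus $\mu/(4\sqrt\kappa)$. Theorem 4.1 completes the proof. $\square$

**Remark 4.1.** In $\mathbb R^N$, the condition on the segment holds if $M_0$ and $M_1$ have no eigenvalues in $(-\mu,\mu)$ and have the same number of negative eigenvalues. This follows from the monotonicity of eigenvalues.

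**Corollary 4.1.** *Let $g(y)=\frac12\langle My,y\rangle+\sum_i\varphi_i(y_i)$ on $\mathbb R^N$, with $M$ symmetric and each $\varphi_i$ of class $C^2$. If all singular values of all Hessians of $g$ lie in $[\mu,r]$, then the conclusion of Theorem 4.2 holds.*

*Proof.* Take $M_0=M+\operatorname{diag}(\inf\varphi_i'')$ and $M_1=M+\operatorname{diag}(\sup\varphi_i'')$. The range of each $\varphi_i''$ is an interval, and the coordinates vary independently. So every $M_t$ is a limit of Hessians of $g$. $\square$

## 5. Nonconvex split feasibility problem

In this section:

- $g$ satisfies (C1) and (C2) on $H_2$, and $f$ is proper, lower semicontinuous and convex on $H_1$;
- $T:H_1\to H_1$ is $k$-strictly pseudocontractive, and $S=kI+(1-k)T$;
- $D:H_1\to H_1$ is Lipschitz and strongly monotone, which includes the operator $B-\gamma\psi$ of [9].

We need two further conditions.

- **(C3)** The set $\Omega$ of solutions of (1.1) that lie in $F(T)$ is nonempty.
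- **(C4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sigma_n\ge0$ and $\sigma_n/\alpha_n\to0$.

The regularization below is Yamada's hybrid steepest descent step [23].

**Algorithm 5.1.** *Choose $\xi_0,\xi_1\in H_1$. At step $n$, advance Algorithm 3.1 once to obtain $y_n$. Choose $\theta_n\ge0$ with $\theta_n\|\xi_n-\xi_{n-1}\|\le\sigma_n$, and compute*

$$\begin{cases}\xi_n^0=\xi_n+\theta_n(\xi_n-\xi_{n-1}),\\ \xi_n^1=\xi_n^0-t_nA^*(A\xi_n^0-y_n),\\ \xi_n^2=\operatorname{prox}_f\xi_n^1,\qquad\xi_n^3=\frac12(\xi_n^2+S\xi_n^2),\\ \xi_{n+1}=\xi_n^3-\alpha_nD\xi_n^3,\end{cases}$$

*where*

$$t_n=\min\left\{1,\frac{\|A\xi_n^0-y_n\|^2}{\|A^*(A\xi_n^0-y_n)\|^2}\right\},$$

*and $t_n=1$ if the denominator vanishes.*

**Theorem 5.1.** *Let (C1)–(C4) hold. Almost surely, $\{\xi_n\}$ converges strongly to the unique $\xi^*\in\Omega$ satisfying*

$$\langle D\xi^*,\xi-\xi^*\rangle\ge0\qquad(\xi\in\Omega).\tag{5.1}$$

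*Proof.* By Theorem 3.1, $\Omega=F(T)\cap\arg\min f\cap A^{-1}(y^*)$. This set is closed and convex, so (5.1) has a unique solution. Fix a sample on which $\varepsilon_n=\|y_n-y^*\|$ is summable.

The stepsize rule gives $t_n\ge(1+\|A\|^2)^{-1}$ and

$$\begin{aligned}\|\xi_n^1-\xi^*\|^2&\le\|\xi_n^0-\xi^*\|^2-2t_n\langle A\xi_n^0-y_n,A\xi_n^0-y^*\rangle+t_n\|A\xi_n^0-y_n\|^2\\&=\|\xi_n^0-\xi^*\|^2-t_n\|A\xi_n^0-y^*\|^2+t_n\varepsilon_n^2.\end{aligned}$$

The maps $\operatorname{prox}_f$ and $(I+S)/2$ are firmly nonexpansive and fix $\xi^*$. Hence

$$\|\xi_n^3-\xi^*\|^2\le\|\xi_n^0-\xi^*\|^2+\varepsilon_n^2-R_n,\tag{5.2}$$

where

$$R_n=t_n\|A\xi_n^0-y^*\|^2+\|\xi_n^2-\xi_n^1\|^2+\|\xi_n^3-\xi_n^2\|^2.$$

Let $2c$ be a strong monotonicity constant of $D$. For large $n$, we have $c\alpha_n\le\frac12$, and $I-\alpha_nD$ is $(1-c\alpha_n)$-Lipschitz. Thus

$$\|\xi_{n+1}-\xi^*\|\le(1-c\alpha_n)\|\xi_n-\xi^*\|+\alpha_n\|D\xi^*\|+\sigma_n+\varepsilon_n.$$

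Since $\sigma_n=o(\alpha_n)$ and $\sum\varepsilon_n<\infty$, all the sequences are bounded.

By (5.2) and the inequality $\|a+a'\|^2\le\|a\|^2+2\langle a',a+a'\rangle$, there is a constant $K$ such that, for large $n$,

$$\|\xi_{n+1}-\xi^*\|^2\le(1-c\alpha_n)\|\xi_n-\xi^*\|^2+\alpha_n\Lambda_n+\varepsilon_n^2,$$

$$\Lambda_n=2\langle D\xi^*,\xi^*-\xi_{n+1}\rangle+K\frac{\sigma_n}{\alpha_n}-\frac{R_n}{2\alpha_n}.$$

Suppose that $\Lambda_n\ge\delta>0$ along a subsequence. Along it, $R_n/\alpha_n$ is bounded, so $R_n\to0$. Then $A\xi_n^0\to y^*$, and the distances between $\xi_n^0,\xi_n^1,\xi_n^2,\xi_n^3$ and $\xi_{n+1}$ tend to zero. Along a further subsequence, these points have a common weak limit $\bar\xi$.

Lemma 2.3, applied to $S$ and to $\operatorname{prox}_f$, gives $\bar\xi\in\Omega$. Then (5.1) yields $\delta\le2\langle D\xi^*,\xi^*-\bar\xi\rangle\le0$, a contradiction. Hence $\limsup\Lambda_n\le0$, and Lemma 2.4 finishes the proof. $\square$

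## 6. Lower bound and examples

A *linear-span method* starts at $x_0$ and makes successive queries. At query $k$, it chooses $\lambda_k\in[0,1/r)$ and $q_k\in x_0+\operatorname{span}\{v_1,\dots,v_{k-1}\}$. It receives

$$v_k=(q_k-\operatorname{prox}_{\lambda_kg}q_k)/\lambda_k,$$

or $v_k=\nabla g(q_k)$ if $\lambda_k=0$. Its output after $n$ queries lies in $x_0+\operatorname{span}\{v_1,\dots,v_n\}$. All choices may be adaptive and random. Algorithms 3.1 and 4.1 and the iteration (1.3) are of this type.

For gradient queries, bounds of the following kind are classical [13]. We include a proof that also covers proximal queries.

**Theorem 6.1.** *Let $\kappa=r/\mu>1$. There are a Hilbert space, a quadratic $g$ satisfying (C1) and (C2), and a point $x_0\ne y^*$ such that the output $y$ of every linear-span method after $n$ queries satisfies*

$$\|y-y^*\|^2\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^n\|x_0-y^*\|^2.$$

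*Relative accuracy $\varepsilon$ therefore requires $n\ge(\kappa-1)\log(1/\varepsilon)$.*

*Proof.* Put $a=1/\kappa$, and let $H=L^2(\mathbb R,\nu)$ with $d\nu(t)=a\,dt/(\pi(a^2+t^2))$. Define

$$\ell(t)=\operatorname{sign}(t)\Big(\frac{\mu^2+r^2t^2}{1+t^2}\Big)^{1/2},\qquad g(y)=\frac12\int\ell y^2\,d\nu,\qquad x_0=1.$$

Conditions (C1) and (C2) hold, with $U$ equal to multiplication by $\operatorname{sign}t$. We have $y^*=0$ and $\|x_0\|=1$.

Since $v_k=\ell q_k/(1+\lambda_k\ell)$, induction shows that $y=R(\ell)$, where

$$R(s)=\frac{N(s)}{\prod_{k=1}^n(1+\lambda_ks)},\qquad\deg N\le n,\qquad N(0)=1.$$

Write $R(s)R(-s)=\Phi(s^2)$, and put

$$a_k=\Big(\frac{1-\lambda_k^2\mu^2}{1-\lambda_k^2r^2}\Big)^{1/2}\ge1,\qquad\Theta(w)=\Phi\Big(\frac{\mu^2-r^2w^2}{1-w^2}\Big)\prod_{k=1}^n\frac{a_k-w}{a_k+w}.$$

The first factor of $\Theta$ is a polynomial of degree at most $2n$ divided by $\prod_k(a_k^2-w^2)$. So $\Theta$ is bounded and holomorphic on $\operatorname{Re}w\ge0$.

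The measure $\nu$ is the Poisson measure of this half-plane at $a$, and $\Phi(0)=1$. Hence

$$\Big(\frac{1-a}{1+a}\Big)^n\le\Theta(a)\le\int|\Theta(it)|\,d\nu=\int|R(\ell)R(-\ell)|\,d\nu\le\|y\|^2.$$

The last step uses the Cauchy–Schwarz inequality, the symmetry of $\nu$ and the oddness of $\ell$. The final assertion follows from $\log\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$. $\square$

**Example 6.1** (failure of the descent step). In [9, Algorithm 5.1], take $H_1=H_2=\mathbb R$, $A=B=T=I$, $f=0$, $g(x)=-x^2/2$, $\gamma=1$ and $\psi\equiv1$. In the notation of that paper, let $\rho_n=2$, $\sigma_n=0$, $\beta_n=\frac12$ and $\alpha_n=1/(n+2)$, and let $\lambda_n\in(0,\frac12)$ be summable. The hypotheses of [9, Theorem 5.1] hold, and the only solution is $0$.

For any $x_1>0$, however small,

$$x_{n+1}=\alpha_n+\tfrac12x_n+\big(\tfrac12-\alpha_n\big)\frac{x_n}{1-\lambda_n}\ge\alpha_n+(1-\alpha_n)x_n.$$

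So $\liminf x_n\ge1$. The same $g$ satisfies (C1) and (C2) with $U=-I$, and Theorem 5.1 above applies to it.

**Example 6.2** (the potential is needed). Let $M$ be the right shift on $\ell^2(\mathbb Z)$. It satisfies the analogue of (1.4) with $U=M$ and $\mu=1$, but it is not a gradient. Start a linear-span method at the zeroth unit vector, with the oracle $M(I+\lambda M)^{-1}$, $0\le\lambda<1$. Every answer is supported on the positive indices. The zeroth coordinate of the output therefore remains $1$, so the output stays at distance at least $1$ from the unique zero of $M$.

**Example 6.3** (the modulus in Theorem 4.2). For $0<\eta\le1$, let $g(y)=\eta y_1y_2+\cos y_1$ on $\mathbb R^2$. Corollary 4.1 applies with $r=2$ and $\mu=\eta^2/2$, and gives (C2) with modulus $\eta^3/16$.

Suppose that (C2) holds with a modulus $\mu'$ and a possibly nonlinear $U$. Take the increments $d_\pm=\delta(\pm\eta,1)$ at base points with $y_1=0$ and $y_1=\pi$, respectively. The gradient increments are $(o(\delta),\pm\delta\eta^2)$ as $\delta\downarrow0$. Adding the two inequalities (1.4) gives

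$$2\mu'\delta^2\le\delta\eta^2\|U(d_+)-U(d_-)\|+o(\delta^2)\le2\delta^2\eta^3+o(\delta^2).$$

Thus $\mu'\le\eta^3=4\mu/\sqrt\kappa$, and the modulus in Theorem 4.2 has the best possible order. This does not exclude a faster algorithm for that class by a different argument.
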